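# Temporal Starvation in Channel-aware CSMA on Two-dimensional Networks: Fast versus Limited Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CSMA algorithm can be throughput optimal and still leave links unserved for periods that grow with the network, because its schedule locks into one of several dense patterns. Over static channels, speeding up the protocol only rescales these periods. We show that under channel-aware CSMA (A-CSMA) the speed can decide whether they occur at all. We consider two-dimensional networks of bounded density and interference range, with independent finite-state Markov fading. The CSMA parameters are fixed and bounded, and every link reacts to its channel, however weakly.

First, suppose that the protocol is faster than the fading by a sufficiently large factor, which is independent of the network size. Then, from any initial state, all but a small fraction of the links nearly attain their product-form throughput within a time independent of the size. Non-bipartite graphs incur an additional error, at most the largest probability of a channel state. On periodic bipartite networks the guarantee covers every link. We deduce corresponding queue bounds for the exponential A-CSMA rule.

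Second, the speed condition cannot be dropped. We construct periodic bipartite networks in which, at a limited backoff rate, links starve for a time proportional to the diameter, even under arbitrary feedback control of bounded range.

## I. Introduction

### A. Motivation

CSMA with suitable parameters supports every arrival rate in the interior of the capacity region [2]. This guarantee concerns infinite time averages. On a large grid, aggressive CSMA settles into one of the two checkerboard schedules, and half of the links receive almost nothing until the pattern flips [3], [5]. The mixing time is exponential in the side of the grid [7]. A link that receives far less than its long-run throughput for a long period is said to suffer *temporal starvation* [4].

Yun, Shin and Yi [1] introduced A-CSMA, in which each link lets its backoff and holding rates depend on its current channel. They showed that the resulting Markov process is in general non-reversible. They also showed that its stationary law is close to a product form once the rates are doubly exponential in the number of links. Their guiding question was how performance depends on the topology and on the speed of the protocol relative to the fading.

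Their answers concern long-run throughput. We ask whether A-CSMA delivers that throughput over periods that do not grow with the network. One might expect it to do worse than static CSMA, since it must also follow a moving target. In two dimensions it does better, provided that backoff is fast enough.

### B. Our Contribution

All results concern two-dimensional networks with bounded density and range, independent fading, and bounded rates that respond to the channel (Section II). Let $\theta=0$ for bipartite interference graphs. For other graphs $\theta$ is at most the largest probability of a channel state, so $\theta\le 1/m$ for $m$ equiprobable states.

***C1 – Fast backoff removes temporal starvation, up to $\theta$.*** There are a speed $R_0$ and a time $T_0$, independent of the network size, with the following property. At any speed $R\ge R_0$ and from any initial state, all but a small fraction of the links receive their product-form throughput over a window of length $T_0$, up to $\theta$ and an arbitrarily small error. This holds for all parameters in the given bounded range. For periodic bipartite systems it holds at every link (Theorem 3.1).

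***C2 – Bounded queues with fixed parameters.*** Suppose that $\theta$ is small compared with $\varepsilon$. For any load within a $1-\varepsilon$ fraction of capacity, the exponential rule of [1], with suitable fixed parameters, stabilizes all queues. It keeps all but a small fraction of them below a size-independent bound. For periodic bipartite networks with periodic load, every mean queue length has such a bound (Theorem 4.1).

***C3 – Limited backoff can make starvation robust.*** There are periodic bipartite networks of degree three, running the exponential rule, in which links of long-run throughput at least $1/2-\delta$ receive at most $\delta$ for a time proportional to the diameter. No controller that changes the rates by a prescribed bounded factor can end this starvation (Theorem 5.1). By C1, the dependence on the initial state disappears when all CSMA rates are multiplied by one sufficiently large constant.

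Thus A-CSMA can undergo a phase transition in its speed alone. Static CSMA cannot.

The mechanism behind C1 is as follows. In a square of side $\ell$, fading favours one pattern over another by a random amount of order $\sqrt{\ell^2}=\ell$. The surrounding links can favour a pattern by at most a constant times the perimeter. The random amount is unbounded on this scale, so over many scales it prevails. We prove a version of this statement for discrete, inhomogeneous fading. We then show that the non-reversible dynamics is locally in equilibrium, which requires no bound on the mixing time.

For C3, non-reversibility is the source of the effect. Under fading, three types of links can beat one another cyclically in contention. This permits directed logic gates, from which we build an error-correcting memory.

### C. Related Work

Besides [1], CSMA under fading has been analysed for complete interference graphs in [8], [9]. Known remedies for starvation in geometric networks modify the protocol, for example by periodically unlocking all links [5] or by freezing some of them [6]. C1 concerns the unmodified protocol.

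The mechanism of C1 is due to Imry and Ma [10], and was proved for equilibrium systems by Aizenman and Wehr [11]. Two results are closest to our Lemma 3.1. Dario, Harel and Peled [12, Theorem 2 and Corollary 2.2] bound the effect of the boundary on weighted averages for Gaussian fields, without translation invariance. Ayuso Ventura, Chiarini, Helmuth and Powell [13] prove uniqueness of the Gibbs measure for the hard-core model on $\mathbb Z^2$ with i.i.d. activities. Both concern equilibrium in frozen disorder, and neither covers discrete disorder on an inhomogeneous graph.

The first step of Lemma 3.2 adapts the entropy argument of Holley and Stroock [14]. C3 uses Toom's stability theorem and one of his rules [15]. Bennett and Grinstein [16] emphasized that irreversibility can make phase coexistence robust. Our contribution there is to realize such a rule using only carrier sensing and independent fading.

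## II. Model and Preliminaries

### A. Network Model

Let $G=(V,E)$ be an interference graph on $n$ links. Each link lies in a *cell* of the torus $\mathbb Z_N^2$. A cell holds at most $\rho$ links, and interfering links lie in cells at $\ell_\infty$-distance at most one. Degrees are therefore below $9\rho$. Taking $N$ large, this covers every finite deployment in the plane with bounded density and interference range. A set of links has *radius* at most $L$ if it lies within distance $L$ of some cell.

Link $i$ has a channel state $x_i(t)\in[m]=\{1,\dots,m\}$, where $m\ge2$, and a capacity $c_i(x_i(t))\in[0,1]$. The channels are independent irreducible continuous-time Markov chains. Their stationary laws are $\pi_i$, and $\pi=\prod_i\pi_i$. The schedule $\sigma(t)$ is an independent set of $G$, which we identify with its indicator vector.

### B. A-CSMA and Performance Metric

An idle link $i$ whose neighbours are all idle becomes active at rate $Rf_i(x_i)$. An active link releases the medium at rate $Rg_i(x_i)$. The factor $R$ is the *speed* of the protocol. Put $u_i=\log(f_i/g_i)$. The algorithm is EXP-A-CSMA [1] if $u_i=r_ic_i$ for constants $r_i$.

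**Definition 2.1.** These data form a *$(\rho,m,\beta)$-system* if all $f_i(y)$, $g_i(y)$ and all nonzero channel transition rates lie in $[1/\beta,\beta]$, and
$$u_i(y+1)-u_i(y)\ge 1/\beta\qquad\text{for all } i\in V,\ 1\le y<m. \tag{1}$$
The system is *$P$-periodic* if $P$ divides $N$ and the translations by $P\mathbb Z_N^2$ act on the links as automorphisms of all the data.

Condition (1) says that every link reacts to its channel. In Sections II and III, $C$ denotes a constant depending only on $(\rho,m,\beta)$. By compactness, $\pi_i(y)\ge1/C$.

The service rate offered to link $i$ over a window of length $T$ is
$$S_i(T)=\frac1T\int_0^Tc_i(x_i(t))\,\sigma_i(t)\,dt .$$
It converges almost surely to the *long-run throughput* $s_i$. Let $\mu^x(\sigma)\propto\exp\sum_iu_i(x_i)\sigma_i$ on independent sets, and write $\mu^x(\sigma_i)$ for the probability that $i$ is active. The *product-form throughput* is
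$$s_i^*=E_\pi\big[c_i(x_i)\,\mu^x(\sigma_i)\big].$$
Finally, let $\theta_0=\max_{i,y}c_i(y)\pi_i(y)$. Set $\theta=0$ if $G$ is bipartite, and $\theta=\theta_0$ otherwise.

### C. Boundary Conditions

Let $B\subset V$, and let $\xi$ be an independent subset of $V\setminus B$. Write $\mu_B^{\xi,x}$ for the law proportional to $\exp\sum_{i\in B}u_i(x_i)\sigma_i$ on the schedules of $B$ compatible with $\xi$, and $Z_B^\xi(x)$ for its normalizing sum. Let $e(B)$ be the number of edges leaving $B$. We use three standard facts.

- **(F1)** For $B'\subset B$, the marginal of $\mu_B^{\xi,x}$ on $B'$ is a mixture of the laws $\mu_{B'}^{\xi',x}$.
- **(F2)** $|\log Z_B^\xi-\log Z_B^{\xi'}|\le Ce(B)$. Indeed, blocking one link changes $Z$ by a factor of at most $1+\beta^2$.
- **(F3)** Let $G$ be bipartite, with even and odd sides. Let $\xi^+$ and $\xi^-$ consist of all even and all odd links outside $B$, respectively. For even $i$, $\mu_B^{\xi,x}(\sigma_i)$ is largest at $\xi^+$ and smallest at $\xi^-$. For odd $i$ the roles are reversed. This is the FKG monotonicity of the bipartite hard-core model [18].

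For functions $w_i:[m]\to\mathbb R$, define
$$H_B[w](x)=\max_\xi\sum_{i\in B}w_i(x_i)\mu_B^{\xi,x}(\sigma_i),\qquad d_{B,i}(x)=\max_{\xi,\xi'}\big|\mu_B^{\xi,x}(\sigma_i)-\mu_B^{\xi',x}(\sigma_i)\big|,$$
and $D_B=\sum_{i\in B}d_{B,i}$. These depend only on the channels in $B$. By (F1), $d_{B,i}$ does not increase when $B$ grows, and both $H_B[w]$ and $D_B$ are subadditive under partitions of $B$.

For $v\in\mathbb R^B$, let $vc$ denote the functions $v_ic_i$, and put $\bar H_B(v)=E_\pi H_B[vc]$. This is the largest weighted throughput that an adversary who sees the channels can induce in $B$ by choosing the boundary.

## III. Short-term Throughput of A-CSMA with Fast Backoff

**Theorem 3.1.** *Fix $(\rho,m,\beta)$ and $\delta>0$. There are $R_0$ and $T_0$ such that, for every $(\rho,m,\beta)$-system, all $R\ge R_0$ and $T\ge T_0$, and every initial state,*
$$\frac1n\sum_{i\in V}\mathbb E\big(|S_i(T)-s_i^*|-\theta\big)^+\le\delta. \tag{2}$$
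*If the system is bipartite and $P$-periodic, and $R_0,T_0$ may also depend on $P$, then $\mathbb E|S_i(T)-s_i^*|\le\delta$ for every link $i$.*

Letting $T\to\infty$ gives the same bounds for $s_i$. Hence short-term and long-run throughput are close:
$$\frac1n\sum_{i\in V}\mathbb E\big(|S_i(T)-s_i|-2\theta\big)^+\le2\delta. \tag{3}$$
Without condition (1) the theorem is false, as aggressive channel-unaware CSMA on the grid shows.

### A. Proof of Theorem 3.1

We first state the two key lemmas. The first says that the boundary has little control over throughput. The second says that the dynamics can do no more than a boundary can.

**Lemma 3.1.** *For every $\eta>0$ there is $L$ such that every $(\rho,m,\beta)$-system has a partition $\mathcal P$ of $V$ into sets of radius at most $L$ satisfying*
$$\sum_{B\in\mathcal P}\ \max_{v\in\{0,\pm1\}^B}\big[\bar H_B(v)-v\cdot s^*-\theta\|v\|_1\big]\le\eta n. \tag{4}$$
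*If $G$ is bipartite, the partition can be chosen to satisfy also*
$$\sum_{B\in\mathcal P}E_\pi D_B\le\eta n. \tag{5}$$

**Lemma 3.2.** *For every $L$ and $\eta>0$ there are $R_0$ and $T_0$ such that the following holds in every $(\rho,m,\beta)$-system. If $B$ has radius at most $L$, $v\in[-1,1]^B$, $R\ge R_0$ and $T\ge T_0$, then from every initial state*
$$\mathbb E\big(v\cdot S(T)-\bar H_B(v)\big)^+\le\eta .$$

***Proof of Theorem 3.1.*** Take the partition of Lemma 3.1 with $\eta=\delta/2$. For $B\in\mathcal P$, with $v$ ranging over $\{0,\pm1\}^B$,
$$\begin{aligned}\sum_{i\in B}\big(|S_i(T)-s_i^*|-\theta\big)^+&=\max_v\big[v\cdot(S(T)-s^*)-\theta\|v\|_1\big]\\&\le\max_v\big[\bar H_B(v)-v\cdot s^*-\theta\|v\|_1\big]+\sum_v\big(v\cdot S(T)-\bar H_B(v)\big)^+ .\end{aligned}$$
Apply Lemma 3.2 with accuracy $3^{-\rho(2L+1)^2}\delta/2$ and sum over $B$. This gives (2).

In the periodic bipartite case, take the partition for a smaller $\eta$. Let $W(i)$ be the set of links within distance $2L$ of $i$. It contains the member of $\mathcal P$ that contains $i$, so (5) gives $\sum_iE_\pi d_{W(i),i}\le\eta n$. The summand is constant on translation orbits, each of which has at least $(N/P)^2\ge n/(\rho P^2)$ links. Therefore $E_\pi d_{W(i),i}\le\rho P^2\eta$ for every $i$.

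Let $\mathbf 1_i$ be the $i$-th unit vector. By (F1), $\bar H_{W(i)}(\pm\mathbf 1_i)\le\pm s_i^*+\rho P^2\eta$. Lemma 3.2 with $v=\pm\mathbf 1_i$ completes the proof. ∎

### B. Proof of Lemma 3.1

By (F1), inequality (5) implies (4) with $\theta=0$. It therefore suffices to prove (4) with $\theta_0$ for all graphs, and (5) for bipartite graphs. Components can be treated separately, so assume that $G$ is connected.

Take a large $K$ and a much larger integer $J$. Define $\ell_0=1$ and $\ell_j=J\ell_{j-1}^2$ for $1\le j\le J$. If $n\le\rho\ell_J^2$, take $\mathcal P=\{V\}$. This set has bounded radius, and both left sides vanish.

Otherwise $N>\ell_J$. Choose a uniformly random origin, identify the torus with $\{0,\dots,N-1\}^2$, and cut it along the multiples of $\ell_j$. Let $\mathcal P_j$ consist of the connected components of the subgraphs induced by the resulting boxes. Then $\mathcal P_{j-1}$ refines $\mathcal P_j$, and members of $\mathcal P_j$ have at most $\rho\ell_j^2$ links.

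Write $\operatorname{Av}$ for the average over the origin and over a uniform $j\in\{1,\dots,J\}$. An edge is cut at level $j$ with probability at most $4/\ell_j$. Since $G$ is connected, $|\mathcal P_j|\le1+\sum_{B\in\mathcal P_j}e(B)$. Hence
$$\operatorname{Av}\ \ell_j\sum_{B\in\mathcal P_j}e(B)\le Cn,\qquad\operatorname{Av}\ \ell_j|\mathcal P_j|\le Cn. \tag{6}$$
Put $\zeta=K/\ell_j$. This is at most $K/J$, and so is small.

**Step 1: subadditive quantities are insensitive to the channel law.** Let $X_B(x)$ be a subadditive family that depends only on the channels in $B$ and satisfies $|X_B|\le C|B|$. The family may depend on the origin, but not on $j$. For each $j$ and $B\in\mathcal P_j$, let $\pi'$ be any product law on $[m]^B$ with $|\pi_i'(y)-\pi_i(y)|\le C\zeta$. We claim that
$$\operatorname{Av}\sum_{B\in\mathcal P_j}\big|E_{\pi'}X_B-E_\pi X_B\big|\le Ce^{CK^2}n/\sqrt J. \tag{7}$$

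First,
$$E_\pi(d\pi'/d\pi)^2\le(1+C\zeta^2)^{\rho\ell_j^2}\le e^{CK^2}.$$
This is where dimension two is used. By Cauchy–Schwarz, each term of (7) is at most $e^{CK^2}(\operatorname{Var}_\pi X_B)^{1/2}$.

Let $Y_B$ be the sum of $X_{B'}$ over the members $B'\subset B$ of $\mathcal P_{j-1}$. Its terms are independent, so $\operatorname{Var}_\pi Y_B\le C|B|\ell_{j-1}^2$. Also $0\le Y_B-X_B\le C|B|$. Therefore
$$\operatorname{Var}_\pi X_B\le C|B|\big(\ell_{j-1}^2+E_\pi(Y_B-X_B)\big).$$
Another application of Cauchy–Schwarz gives
$$\operatorname{Av}\sum_{B\in\mathcal P_j}(\operatorname{Var}_\pi X_B)^{1/2}\le C\sqrt n\,\Big(\operatorname{Av}\ell_{j-1}^2|\mathcal P_j|+\operatorname{Av}\sum_{B\in\mathcal P_j}E_\pi(Y_B-X_B)\Big)^{1/2}.$$
The first average on the right is at most $Cn/J$ by (6). The second telescopes in $j$, so it is also at most $Cn/J$. This proves (7).

**Step 2: general graphs.** Given the origin, choose a maximizer in (4) for each member of $\mathcal P_J$. Together these form a vector $v\in\{0,\pm1\}^V$. With the convention $c_i(y)=\pi_i(y)=0$ for $y\notin[m]$, define
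$$a_i(y)=v_ic_i(y)\mathbf 1\{y+v_i\in[m]\},\qquad b_i(y)=v_ic_i(y-v_i)\frac{\pi_i(y-v_i)}{\pi_i(y)} .$$

Fix $B\in\mathcal P_j$ and draw $x\sim\pi$. Independently for each $i\in B$ with $v_i\ne0$ and $x_i+v_i\in[m]$, set $x_i'=x_i+v_i$ with probability
$$\frac{\zeta\,c_i(x_i)}{|u_i(x_i+v_i)-u_i(x_i)|}\le\beta\zeta .$$
In all other cases set $x_i'=x_i$. The law $\pi'$ of $x'$ is as in Step 1. The increments $\Delta_i=u_i(x_i')-u_i(x_i)$ satisfy
$$E[\Delta_i\mid x]=\zeta a_i(x_i),\qquad E[\Delta_i\mid x']=\zeta b_i(x_i')\frac{\pi_i(x_i')}{\pi_i'(x_i')}=\zeta b_i(x_i')+O(\zeta^2).$$

Since $\log Z$ is convex in the numbers $u_i(x_i)$, fact (F2) gives, for all $\xi$ and $\xi'$,
$$\begin{aligned}\sum_i\Delta_i\mu_B^{\xi,x}(\sigma_i)&\le\log\frac{Z_B^\xi(x')}{Z_B^\xi(x)}\le\log\frac{Z_B^{\xi'}(x')}{Z_B^{\xi'}(x)}+Ce(B)\\&\le\sum_i\Delta_i\mu_B^{\xi',x'}(\sigma_i)+Ce(B).\end{aligned}$$
Let $\xi=\xi(x)$ attain $H_B[a](x)$, and let $\xi'=\xi'(x')$ attain $H_B[-b](x')$. Taking expectations and dividing by $\zeta$ yields
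$$E_\pi H_B[a]\le-E_\pi H_B[-b]+\mathrm{err}_B, \tag{8}$$
where
$$\mathrm{err}_B=C\zeta|B|+Ce(B)/\zeta+\big|E_{\pi'}H_B[-b]-E_\pi H_B[-b]\big| .$$

Let $\alpha_i(y)=E_\pi[\mu^x(\sigma_i)\mid x_i=y]$. It is nondecreasing in $y$, because $u_i$ is increasing and the channels are independent. Extend it by $\alpha_i(0)=0$ and $\alpha_i(m+1)=1$. By (F1) and the definition of $a$,
$$-H_B[-b](x)\le\sum_{i\in B}b_i(x_i)\mu^x(\sigma_i),\qquad H_B[vc]\le H_B[a]+\sum_{i\in B:\,v_i=1}c_i(m)\mathbf 1\{x_i=m\}.$$
Substituting these into (8) gives
$$\bar H_B(v)-\sum_{i\in B}v_is_i^*\le\sum_{i\in B}\sum_{y=1}^mc_i(y)\pi_i(y)\,v_i\big[\alpha_i(y+v_i)-\alpha_i(y)\big]+\mathrm{err}_B .$$
The numbers $v_i[\alpha_i(y+v_i)-\alpha_i(y)]$ are nonnegative, and their sum over $y$ is at most $|v_i|$. The right side is thus at most $\theta_0\sum_{i\in B}|v_i|+\mathrm{err}_B$.

By subadditivity, $\sum_{B\in\mathcal P_J}\bar H_B(v)\le\sum_{B\in\mathcal P_j}\bar H_B(v)$ for every $j$. By (6) and (7), the left side of (4) for $\mathcal P_J$ therefore has average at most
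$$\operatorname{Av}\sum_{B\in\mathcal P_j}\mathrm{err}_B\le Cn\Big(\frac KJ+\frac1K+\frac{e^{CK^2}}{\sqrt J}\Big). \tag{9}$$
Choose $K$, and then $J$, to make this at most $\eta n$. Some origin then satisfies (4).

**Step 3: bipartite graphs.** Fix $B\in\mathcal P_j$ and let $\Phi=\log Z_B^{\xi^+}-\log Z_B^{\xi^-}$. Put $(y_i,y_i')=(1,2)$ for even $i$ and $(2,1)$ for odd $i$. Changing $x_i$ from $y_i$ to $y_i'$ adds
$$\log\Big(1+\big(e^{u_i(y_i')-u_i(y_i)}-1\big)\mu_B^{\xi,x}(\sigma_i)\Big)$$
to $\log Z_B^\xi$. By (1) and (F3), it raises $\Phi$ by at least $d_{B,i}(x)/C$.

Moreover, changing $x_i$ alone multiplies the odds that $i$ is active by a bounded factor, the same for every $\xi$. It therefore changes $d_{B,i}$ by a factor of at most $C$.

For $0\le z\le\zeta$, let $\pi^z$ be the product law obtained by moving mass $z$ from $y_i$ to $y_i'$ in each $\pi_i$. The two preceding observations give
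$$\frac d{dz}E_{\pi^z}\Phi\ge\frac1CE_{\pi^z}D_B .$$
Since $|\Phi|\le Ce(B)$, some $z\le\zeta$ has $E_{\pi^z}D_B\le Ce(B)/\zeta$. Apply Step 1 to $X_B=D_B$ with this $\pi^z$, and use (6) and subadditivity. The average of $\sum_{B\in\mathcal P_J}E_\pi D_B$ is at most the right side of (9). This proves (5). ∎

### C. Proof of Lemma 3.2

**Step 1: stationary laws are locally in equilibrium.** Consider a network on a torus or on all of $\mathbb Z^2$, with *constant* rates $f_i,g_i\in[1/\beta,\beta]$ and generator $\mathcal L$. Let $\nu$ be a law on schedules with $\nu(\mathcal L\phi)=0$ for every function $\phi$ of finitely many links. We show that the marginal of $\nu$ on any finite $B$ is a mixture of the laws $\mu_B^\xi$.

Let $W_k$ be the set of links within distance $k$ of a fixed cell, and let $\nu_k$ be the marginal of $\nu$ on $W_k$. The law $\nu_{k+1}$ is stationary for a finite chain that has the true release rates, and the true activation rates inside $W_k$. Its support therefore contains the empty schedule, and hence every independent subset of $W_k$. Thus $\nu_k$ is strictly positive.

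For $i\in W_k$ and a schedule $\sigma$ of $W_k$ to which $i$ can be added, put
$$p=f_i\nu_k(\sigma),\qquad q=g_i\nu_k(\sigma\cup\{i\}),$$
$$p'=f_i\,\nu(\text{the schedule on }W_k\text{ is }\sigma,\text{ and all neighbours of }i\text{ are idle}).$$
Then $p'\le p$, with equality if $i\in W_{k-1}$. Define
$$I_k(i)=\sum_\sigma(\sqrt{p'}-\sqrt q)^2\le2\beta,\qquad I_k=\sum_{i\in W_k}I_k(i).$$
Here $I_k(i)$ is the squared Hellinger distance between the marginals on $W_k\setminus\{i\}$ of two measures that do not depend on $k$. It is therefore nondecreasing in $k$.

Taking $\phi(\sigma)=\log\nu_k(\sigma)-\sum_{i\in\sigma}u_i$ gives
$$\sum_{i\in W_k}\sum_\sigma(p'-q)\log(q/p)=0 .$$
For $i\in W_{k-1}$, the summand is at most $-(\sqrt p-\sqrt q)^2$. For other $i$, it is positive only if $p'<q<p$, and it is then at most
$$2\sqrt q\,(\sqrt q-\sqrt{p'})\log(p/q)\le2\sqrt p\,(\sqrt q-\sqrt{p'}).$$
Since $|W_k\setminus W_{k-1}|\le8\rho k$, Cauchy–Schwarz gives
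$$I_{k-1}\le\sum_{i\in W_{k-1}}I_k(i)\le C\sum_{i\in W_k\setminus W_{k-1}}\sqrt{I_k(i)}\le C\min\Big\{k,\sqrt{k(I_k-I_{k-1})}\Big\}.$$
If some $I_{k_0}$ were positive, then for all $k>k_0$
$$\frac1{I_{k-1}}-\frac1{I_k}\ge\frac1{C^2k+I_{k-1}}\ge\frac1{(C^2+C)k}.$$
The left sides have a finite sum and the right sides do not. Hence every $I_k$ vanishes. So $p=q$ whenever $i\in W_{k-1}$. This is detailed balance, and it proves the claim.

**Step 2: a finite version.** Given $L$ and $\eta'>0$, there is $k\ge L$ with the following property. Let $B$ lie within distance $L$ of a cell $o$. Fix a channel path and a time interval of length at least $k/R$. Suppose that the interval is *calm*, meaning that the channels within distance $k$ of $o$ stay in some state $x$. Then, from any schedule, the expected time average of $\sum_{i\in B}v_ic_i\sigma_i$ over the interval is at most $H_B[vc](x)+\eta'$.

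Suppose otherwise, and take a counterexample for each $k$. Place $o$ at the origin, and label each link by its cell and an index in $[\rho]$. Pass to a subsequence along which $N$ is constant or tends to infinity, the graphs converge locally, and $B$ is constant. We may also assume that the frozen rates, the weights $v_ic_i$, and the time-averaged laws $\nu^{(k)}$ of the schedule converge.

Let $\mathcal L^{(k)}$ be the generator at speed one with the frozen rates. For any local $\phi$ and large $k$, Dynkin's formula gives $|\nu^{(k)}(\mathcal L^{(k)}\phi)|\le2\|\phi\|_\infty/k$. The limit law thus satisfies the hypothesis of Step 1. Since $H_B$ is continuous in the rates and weights, the conclusion of Step 1 contradicts the excess $\eta'$.

**Step 3: time averages.** Choose $\tau>0$ so small that, from any state, an interval of length $2\tau$ is calm with probability at least $1-\eta'$. Put $R_0=k/\tau$. Split $[0,T]$ into $\lfloor T/\tau\rfloor$ equal intervals.

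Condition on the whole channel path. The schedule is then a time-inhomogeneous Markov chain. From the average of $\sum_iv_ic_i\sigma_i$ over each interval, subtract its conditional mean given the earlier intervals. This produces martingale differences bounded by $2|B|$. Using Step 2 on the calm intervals, and the trivial bound on the others, we obtain
$$\mathbb E\Big(v\cdot S(T)-\frac1T\int_0^TH_B[vc](x(t))\,dt\Big)^+\le\eta'+2|B|\eta'+\frac{2|B|}{\sqrt{\lfloor T/\tau\rfloor}} .$$
The channels in $B$ form a chain from a compact family of irreducible finite chains. Hence the time average of $H_B[vc](x(t))$ converges to $\bar H_B(v)$ in $L^1$, uniformly over systems and initial states. Since $|B|\le\rho(2L+1)^2$, it remains to take $\eta'$ small and $T_0$ large. ∎

## IV. Queues under EXP-A-CSMA with Fixed Parameters

As in [1], let the capacities be $c_i(y)=h_y$, where $0<h_1<\dots<h_m\le1$. Unit packets arrive at link $i$ as an independent Poisson process of rate $\lambda_i$. The workload $Q_i$ is drained at rate $c_i\sigma_i$, and the schedule does not depend on the queues.

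The capacity region $\Lambda$ consists of the nonnegative vectors dominated by $(E[c_i(x_i)\sigma_i])_i$, for some random schedule $\sigma$ coupled with $x\sim\pi$. It is convex. We use EXP-A-CSMA with $f_i=1$ and $g_i(y)=e^{-r_ih_y}$.

**Theorem 4.1.** *Fix $\rho$, $(h_y)$, the bound $\beta$ on the channel rates, a lower bound $\bar c>0$ on the mean capacities, and $\varepsilon,\delta\in(0,1)$. Put $\kappa=\varepsilon\bar c/(36\rho)$. There are $M$, $R_0$ and $Q_0$ such that the following holds for every network with $\theta\le\kappa$, every $\lambda\in(1-\varepsilon)\Lambda$ and every $R\ge R_0$. For some $r\in[1,M]^n$, all queues are stable, and in steady state*
$$\frac1n\sum_i\mathbb P(Q_i>Q_0)\le\delta .$$
*If $G$ is bipartite, the network and $\lambda$ are $P$-periodic, and the constants may depend on $P$, then one can also ensure $\mathbb EQ_i\le Q_0$ for every $i$.*

### A. Proof of Theorem 4.1

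**Choice of parameters.** A colouring of $G$ with $9\rho$ colours shows that $\frac{\bar c}{9\rho}\mathbf 1\in\Lambda$. By convexity, $\lambda+4\kappa\mathbf 1\in\Lambda$. Let
$$M=1+8\rho\sum_{k\ge1}(2k+1)^2(1+\kappa)^{-k},$$
and choose $k_1$ with $\rho(2k_1+1)^2(1+\kappa)^{-k_1}\le1/2$. All $r\in[1,M]^n$ give $(\rho,m,\beta')$-systems with a common $\beta'$.

The long-run throughput $s(r)$ is continuous in $r$. By Brouwer's theorem, the map that projects $r+\lambda+3\kappa\mathbf 1-s(r)$ onto $[1,M]^n$ has a fixed point. In the periodic case we take a periodic one. At the fixed point,
$$s_i\ge\lambda_i+3\kappa\ \text{ if } r_i<M,\qquad s_i\le\lambda_i+3\kappa\ \text{ if } r_i>1 .$$

Suppose that some link has parameter $M$. Centre the sets $W_k$ at its cell and put $y_k=\sum_{i\in W_k}r_i$. For every $\xi$, the mean of $\sum_iu_i\sigma_i$ under $\mu_{W_k}^{\xi,x}$ is $\log Z$ minus an entropy of at most $|W_k|$. Every schedule of $W_{k-1}$ is compatible with $\xi$. Using only $0\le u_i-r_ic_i\le1$, we get
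$$\sum_{i\in W_k}r_ic_i\,\mu_{W_k}^{\xi,x}(\sigma_i)\ge\max_{\sigma\subset W_{k-1}}\sum_ir_ic_i\sigma_i-2|W_k| ,$$
where the maximum is over independent sets.

Apply Lemma 3.2 with $v=-r/M$ and $\eta=1/M$, and let $T\to\infty$. For large $R_0$ and $1\le k\le k_1$, this gives
$$\sum_{i\in W_k}r_is_i\ge\sum_{i\in W_{k-1}}r_i(\lambda_i+4\kappa)-2|W_k|-1 .$$
On the other hand, $r_is_i\le r_i(\lambda_i+3\kappa)+1$ and $s_i\le1$ for all $i$. Therefore $(1+\kappa)y_{k-1}\le y_k+4|W_k|$. Iterating up to $k_1$ yields
$$M\le y_0\le M/2+(M-1)/2,$$
a contradiction. Hence $s_i\ge\lambda_i+3\kappa$ for all $i$, and all queues are stable.

**Typical queues.** Take $R_0$ and $T\ge1$ large enough for Theorem 3.1 with accuracy $\eta$, and consider the stationary process. Let $A_{i,l}$ and $TS_{i,l}$ be the arrivals and offered service in $(-lT,-(l-1)T]$. Put
$$Y_{i,l}=(A_{i,l}/T-S_{i,l}+\kappa)^+ .$$
By (3) and $\theta\le\kappa$, the average of $\mathbb EY_{i,1}$ over $i$ is at most $2\eta+T^{-1/2}$.

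By Loynes' formula [19], $Q_i(0)$ is the supremum over $t\ge0$ of arrivals minus offered service in $(-t,0]$. Suppose that all partial averages of $(Y_{i,l})_l$ are at most $\kappa$. Then this difference is nonpositive at the multiples of $T$, so $Q_i(0)\le T$. The maximal ergodic inequality now gives $\mathbb P(Q_i>T)\le\mathbb EY_{i,1}/\kappa$. The first claim follows for small $\eta$ and large $T$.

**The periodic bipartite case.** By the second part of Theorem 3.1, for suitable $R_0$ and $T\ge1$ we have $\mathbb ES_i(T)\ge\lambda_i+\kappa$ for every link and every initial state. Over one window, with arrivals $A$ and offered service $F\le T$, the workload satisfies $Q'\le(Q-F)^++A$. Hence
$$\mathbb E[Q'^2-Q^2]\le3T^2-2\kappa T\,\mathbb EQ .$$
Start with an empty queue and with $(\sigma,x)$ stationary, so that the workload increases in law to its stationary version. Summing over windows gives $\mathbb EQ_i\le3T/(2\kappa)$. ∎

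**Remark.** The links can enforce $\theta\le\kappa$ themselves. Let link $i$ run a private Markov chain $y_i(t)$ with uniform stationary law on $[k]$, where $k\ge1/\kappa$, and add $\omega y_i/k$ to $u_i$. Here $\omega\in(0,1]$ is any number not exceeding the gaps between capacities. After ordering the enlarged states, (1) holds, $\theta\le1/k$, and $\Lambda$ is unchanged. The proof above then applies, even if the physical channels are static.

## V. Starvation of A-CSMA with Limited Backoff Rate

We now show that the condition $R\ge R_0$ is necessary. A *$\Gamma$-controller* may observe the entire past of the network, and multiplies each backoff and release rate by its own time-varying factor in $[1/\Gamma,\Gamma]$.

**Theorem 5.1.** *For every $\delta\in(0,1/4)$ and $\Gamma\ge1$ there are $\beta,T_1,\gamma>0$ with the following property. For each $N\ge2$ there is a $1$-periodic bipartite $(6,2,\beta)$-system on $\mathbb Z_N^2$, of maximum degree three and running EXP-A-CSMA. Each cell contains two links $\mathsf c^1,\mathsf c^2$ such that, at speed $R=1$:*

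*(a) Without a controller, both links have long-run throughput at least $1/2-\delta$.*

*(b) For $k=1,2$ there is an initial schedule from which, under every $\Gamma$-controller and in every cell,*
$$\mathbb ES_{\mathsf c^k}(T)\ge1-\delta,\qquad\mathbb ES_{\mathsf c^{3-k}}(T)\le\delta\qquad\text{for all }T_1\le T\le\gamma N .$$

### A. Proof of Theorem 5.1

**The network.** Cell $z$ contains links $\mathsf a_z^k,\mathsf b_z^k,\mathsf c_z^k$ for $k=1,2$. Let $e_1,e_2$ be the unit vectors. Join $\mathsf a_z^k$ to $\mathsf c_z^k$. Join $\mathsf b_z^k$ to $\mathsf c_z^k$, $\mathsf a_z^{3-k}$ and $\mathsf a_{z+e_k}^{3-k}$.

The graph is bipartite, with sides $\{\mathsf c^1,\mathsf a^2,\mathsf b^2\}$ and $\{\mathsf c^2,\mathsf a^1,\mathsf b^1\}$. These sides are the two initial schedules. For a large integer $K$, the rates are as follows.

| Type | $f(1)$ | $f(2)$ | $g$ | channel $1\to2$ | channel $2\to1$ |
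|---|---|---|---|---|---|
| $\mathsf a$ | $2$ | $K^9$ | $1$ | $K$ | $K^2$ |
| $\mathsf b$ | $K^9$ | $2K^9$ | $K^6$ | $1$ | $1$ |
| $\mathsf c$ | $K^2$ | $2K^2$ | $1$ | $1$ | $1$ |

Set $c_i(y)=u_i(y)/u_i(2)\in(0,1]$. The algorithm is then EXP-A-CSMA, and both capacities of type $\mathsf c$ tend to $1$ as $K\to\infty$. Exchanging the two coordinates and the two superscripts is an automorphism, so it suffices to prove (b) for $k=1$.

The rates are chosen so that contention is cyclic. Type $\mathsf b$ beats $\mathsf c$, because it retakes the medium quickly. Type $\mathsf c$ beats $\mathsf a$, whose channel is usually bad. Type $\mathsf a$ beats $\mathsf b$, because $\mathsf b$ releases so often that $\mathsf a$ gets in during a short spell of good channel.

**Clocks.** Drive the channels by Poisson clocks. Give each link a release clock of rate $\Gamma g$. For each state $y$, give it an attempt clock of rate $\Gamma f(y)$, whose rings count as *attempts* while the channel is in state $y$.

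Mark each release and attempt ring uniformly in $[0,\Gamma]$. A ring takes effect if its mark is at most the controller's current factor. It is *sure* if its mark is at most $1/\Gamma$. The release clocks of types $\mathsf a$ and $\mathsf c$, and their rings, are called *slow*.

The *pair* $p_z^k=\{\mathsf a_z^k,\mathsf c_z^k\}$ has value $1$ when $\mathsf c_z^k$ is active and value $0$ when $\mathsf a_z^k$ is active. Otherwise it is vacant. It is *updated* when its active link releases, and its new value is determined by the link that next enters.

**Lemma 5.1.** *Fix $\Gamma$, $\tau_0>0$ and a finite set $U$ of cells. Let $U^+$ be the cells within distance one of $U$, and let $I$ be a time interval of length in $[\tau_0,2\tau_0]$. There is an event, determined by the clocks within distance two of $U$ during $I$, whose probability tends to one as $K\to\infty$, uniformly in $I$. On this event, for every starting state and controller:*

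*(i) all pairs in $U^+$ have values just before each slow ring in $U^+$ and at the end of $I$;*

*(ii) each update in $U$ follows the rule*
$$p_z^k\ \leftarrow\ 1-p_z^{3-k}\,p_{z+e_k}^{3-k}. \tag{10}$$

On this event we may thus regard updates as instantaneous.

**Error correction.** Call $p_z^1$ *right* if it has value $1$, and $p_z^2$ *right* if it has value $0$. By (10):

- an update makes $p_z^1$ right if at least one of $p_z^2$ and $p_{z+e_1}^2$ is right;
- an update makes $p_z^2$ right if both $p_z^1$ and $p_{z+e_2}^1$ are right.

Let $\ell=\lceil6\Gamma\tau_0\rceil$. *Block* $(j,l)$ consists of the cells $\{j\}\times\{l\ell,\dots,(l+1)\ell-1\}$. It is *clean* if all its pairs are right. Divide time into steps of length $\tau\in[\tau_0,2\tau_0]$.

For block $(j,l)$, let $U$ be the union of the four blocks $\{j,j+1\}\times\{l,l+1\}$. A step is *good* for this block if:

1. the event of Lemma 5.1 occurs;
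2. every slow clock in $U$ has a sure ring in each half of the step;
3. in neither column of $U$ do the pairs $p^2$ of the top $\ell$ cells have slow rings at increasing times from the top downwards.

Condition 2 fails with probability at most $32\ell e^{-\tau_0/(2\Gamma)}$. Condition 3 fails with probability at most $2\,\mathbb P(\mathrm{Poisson}(4\Gamma\tau_0)\ge\ell)$. By choosing $\tau_0$ and then $K$, we can make a step good with probability arbitrarily close to one.

Consider a good step, and a column of $U$ whose two blocks are clean at its start. The first pair to go wrong in any cell of this column is $p^2$. Except in the top cell, this requires the cell above to have gone wrong earlier. By condition 3, the lowest $\ell+1$ cells of the column stay right throughout the step.

If this is column $j$, then block $(j,l)$ ends clean. If it is column $j+1$, every update of $p^1$ in the lowest $\ell+1$ cells of column $j$ makes that pair right. By condition 2, all these pairs are right after the first half of the step. The pairs $p^2$ in the lowest $\ell$ cells then become right during the second half. Again block $(j,l)$ ends clean.

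Thus the indicators $\chi$ of clean blocks satisfy, on good steps,
$$\chi_{\rm new}(j,l)\ \ge\ \max\big\{\chi(j,l)\chi(j,l+1),\ \chi(j+1,l)\chi(j+1,l+1)\big\}. \tag{11}$$

**Stability.** We use two published theorems.

- *Toom [15].* Consider a monotone, local, translation-invariant rule on $\{0,1\}^{\mathbb Z^2}$ that erases every finite set of zeros in finitely many steps. Start from all ones, and at each step independently replace each output by zero with probability $\epsilon$. Then the probability of a zero at a given site tends to zero as $\epsilon\to0$, uniformly in time.
- *Liggett, Schonmann and Stacey [17].* A binary random field on $\mathbb Z^3$ with a fixed range of dependence, and with marginals close enough to one, dominates an independent field of any prescribed density below one.

The rule in (11) satisfies Toom's hypothesis. Indeed, a zero in column $j$ requires zeros in both columns $j$ and $j+1$ one step earlier, so the number of columns containing zeros decreases. The good events depend only on the clocks, and their range of dependence, measured in blocks and steps, is an absolute constant.

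On the torus, the lower bound obtained by iterating (11) up to time $\gamma N$ involves a region that does not wrap around, if $\gamma$ is small. It therefore has the same law as on the plane. Every $t\ge\tau_0$ is a multiple of some $\tau\in[\tau_0,2\tau_0]$. Hence, for suitable $\tau_0$ and $K$, both pairs of any given cell are right with probability at least $1-\delta/3$, at every time $t\in[\tau_0,\gamma N]$.

Take $K$ large enough that type $\mathsf c$ has capacity at least $1-\delta/3$, and put $T_1=3\tau_0/\delta$. This proves (b).

For (a), rule (10) shows that after an update in cell $z$, the values $p_z^1$ and $p_z^2$ are not both zero. Every pair of a block is updated during a good step. We may assume that a step is good with probability at least $1-\delta/3$. So in steady state at least one of $\mathsf c_z^1,\mathsf c_z^2$ is active with at least this probability. By symmetry, each has throughput at least $(1-\delta/3)^2/2\ge1/2-\delta$. ∎

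### B. Proof of Lemma 5.1

Put $\eta=K^{-1/2}$. We require the following during $I$, for the pairs in $U^+$ and for each of the finitely many initial states of the channels involved.

- **(E1)** The slow rings are more than $\eta$ apart, and more than $\eta$ from the ends of $I$.
- **(E2)** For each $\mathsf a$, every subinterval of length $\eta$ contains sure releases of both its $\mathsf b$-neighbours, followed by a sure attempt of $\mathsf a$, with no attempt of those neighbours in between.
- **(E3)** After each slow ring of a pair, its $\mathsf c$ makes a sure attempt before its $\mathsf a$ makes any attempt.
- **(E4)** Each attempt of a link $\mathsf c$ is preceded by a sure attempt of its neighbour $\mathsf b$, with no release ring of $\mathsf b$ and no slow ring in between.

**Probability.** The implied constants below depend on $\Gamma$, $\tau_0$ and $|U|$. Condition (E1) fails with probability $O(\eta)$.

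For (E2), it suffices to consider $O(1/\eta)$ consecutive intervals of length $\eta/2$. Any period of length $2/K$ contains a stretch of length $K^{-2}$ in which $\mathsf a$ is in state $2$, with probability bounded below regardless of the past. So each interval contains such a stretch, except with probability $e^{-\Omega(\sqrt K)}$. Given the channel paths, divide the stretch into $K^7$ slots of length $K^{-9}$. Each slot independently contains the required pattern with probability $\Omega(K^{-6})$. All slots fail with probability $e^{-\Omega(K)}$.

For (E3), consider a slow ring more than $\eta$ after the start of $I$. At that time $\mathsf a$ is in state $2$ with probability $O(1/K)$. In state $1$, its attempts and channel changes have total rate $O(K)$, while sure attempts of $\mathsf c$ have rate at least $K^2/\Gamma$. The failure probability is $O(1/K)$ per ring, and there are $O(1)$ rings in expectation.

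For (E4), there are $O(K^2)$ attempts of type $\mathsf c$ in expectation. Looking backwards from one, a release ring of $\mathsf b$ or a slow ring is met before a sure attempt of $\mathsf b$ with probability $O(K^{-3})$. The expected number of attempts of $\mathsf c$ before the first sure attempt of $\mathsf b$ in $I$ is $O(K^{-7})$.

Thus all four conditions hold with probability tending to one.

**Dynamics.** By (E2), a vacant pair is filled within time $\eta$, since $\mathsf a$ enters at the indicated attempt if neither link has entered earlier. Together with (E1), this gives (i). It also shows that if a pair is updated at time $t$, all other pairs in $U^+$ have constant values during $[t,t+\eta]$.

Let $p_z^k$, with $z\in U$, be updated at time $t$, and write $\mathsf b=\mathsf b_z^k$.

If one of the two inputs in (10) is $0$, an active neighbour keeps $\mathsf b$ idle during $[t,t+\eta]$. By (E3), $\mathsf c_z^k$ fills the vacancy, and the new value is $1$.

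If both inputs are $1$, both $\mathsf a$-neighbours of $\mathsf b$ are idle during $[t,t+\eta]$. Suppose that $\mathsf c_z^k$ fills the vacancy, at time $t'$. By (E4), $\mathsf b$ makes a sure attempt in $(t,t')$ and does not release between that attempt and $t'$. All its neighbours are idle at the attempt. So $\mathsf b$ is active at $t'$ and blocks $\mathsf c_z^k$, a contradiction. The new value is therefore $0$. This proves (ii). ∎

## VI. Conclusion

In two-dimensional networks with independent fading, channel awareness gives fixed-parameter CSMA a property that static CSMA lacks. With fast enough backoff, most links receive their long-run share, up to the error governed by $\theta$, within a time independent of the network size. With limited backoff, the non-reversibility identified in [1] can instead sustain starvation against every controller of a prescribed bounded range.

Our constants $R_0$ and $T_0$ come from a multiscale argument and from compactness, and are not practical estimates. The network in Theorem 5.1 is an engineered example with widely separated rates. We have not shown that $\theta$ can be removed on non-bipartite graphs, or that the guarantee holds at every link beyond periodic bipartite systems.
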